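\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\bnn}{\binom{[n]}{2}}
\newcommand{\OvAss}[2]{\overline{\mathcal{A}\mathit{ss}}_{#1}(#2)}
\DeclareMathOperator{\sign}{sign}

\title[Multiassociahedra and rigidity in arbitrary position]
{Obstructions to realizing multiassociahedra via rigidity in arbitrary position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multiassociahedron $\OvAss{k}{n}$ is the simplicial sphere of $k$-triangulations of the $n$-gon. For several small values of $k$ and $n$ it has been realized as a fan whose rays are the rows of a rigidity matrix. The known obstructions to this method assume that the points lie on the moment curve, or in convex position in the plane.

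We remove these assumptions. Bipartite hyperconnectivity does not realize $\OvAss{k}{n}$ as a fan, for any choice of points, if $k=3$ and $n\ge 29$ or if $k\ge4$ and $n\ge 2k+80$. Moreover, for each $k\ge3$ and all large $n$, no real representation of any abstract rigidity matroid of dimension $2k$ realizes it. We also point out a reversed inequality in the earlier proof of the bipartite obstruction on the moment curve for $k\ge4$, and give a correct proof for $n\ge 2k+5$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Regard the elements of $\bnn$ as edges between the vertices of a convex $n$-gon. A \emph{$(k+1)$-crossing} consists of $k+1$ pairwise crossing edges, and a \emph{$k$-triangulation} is a maximal set of edges containing no $(k+1)$-crossing. For $n\ge 2k+1$, every $k$-triangulation has $k(2n-2k-1)$ edges \cite{Naka,DKM}. After discarding the edges that belong to no $(k+1)$-crossing, the $k$-triangulations are the facets of a simplicial sphere $\OvAss{k}{n}$, the \emph{multiassociahedron}. Jonsson conjectured that this sphere is polytopal; see \cite[Section 1]{CS} for the history of the question.

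A weaker question is whether $\OvAss{k}{n}$ can be realized as a complete fan. Fans were constructed by Bergeron, Ceballos and Labb\'e \cite{BCL} for $n\le 2k+4$ and for $(k,n)=(3,11)$, and by Manneville \cite{Man} for $k=2$ and $n\le13$. Pilaud and Santos \cite{PS} observed that $k(2n-2k-1)$ is the rank of a rigidity matrix of $n$ points in dimension $2k$. The rows of such a matrix are therefore candidates for the rays, for all $k$ and $n$.

Crespo Ruiz and Santos \cite{CS} obtained new realizations from this idea. They also proved that for $k\ge3$ and $n\ge 2k+6$ it fails for cofactor rigidity with points in convex position, and for bar-and-joint rigidity and hyperconnectivity with points on the moment curve \cite[Theorem 1.9]{CS}. They left open whether points off the moment curve could succeed \cite[Remark 1.10]{CS}.

Crespo Ruiz \cite{C} introduced a bipartite version of the method. It uses Kalai's hyperconnectivity \cite{Kalai} for two sequences of $n-k-1$ points in $\R^k$. It gives fans for $k=2$, $n\le13$ and for $k=3$, $n\le 11$. The main negative statement of that paper, \cite[Theorem 1.14]{C}, is that points on the moment curve give no fan if $k=3$ and $n\ge12$, or if $k\ge4$ and $n\ge 2k+4$.

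\subsection*{Summary of methods and results}

Our first result is that the bipartite obstruction does not depend on the moment curve.

\begin{theorem}\label{thm:bip}
Suppose that $k=3$ and $n\ge29$, or that $k\ge4$ and $n\ge 2k+80$. Then the bipartite hyperconnectivity matrix does not realize $\OvAss{k}{n}$ as a fan, whatever the positions of the $2(n-k-1)$ points in $\R^k$.
\end{theorem}

The case $n=2k+2$ is realizable \cite[Section 5.1]{C}, so the bound is optimal up to its additive constant. We do not claim that the constant is optimal.

Our second result does not refer to points at all. By a theorem of Nguyen \cite{Nguyen}, the \emph{abstract rigidity matroids} of dimension $d$ are the matroids on $\bnn$ of rank $dn-\binom{d+1}{2}$ in which every copy of $K_{d+2}$ is a circuit.

\begin{theorem}\label{thm:abstract}
For every $k\ge3$ there is an $n_0(k)$ such that, for $n\ge n_0(k)$, no real vector configuration in which every copy of $K_{2k+2}$ is a circuit realizes $\OvAss{k}{n}$ as a fan.
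\end{theorem}

\begin{corollary}\label{cor:three}
For $k\ge3$ and $n\ge n_0(k)$, no choice of points makes the bar-and-joint, hyperconnectivity or cofactor matrix of dimension $2k$ realize $\OvAss{k}{n}$ as a fan.
\end{corollary}

This answers the question in \cite[Remark 1.10]{CS} for each $k\ge3$ and all but finitely many $n$. The number $n_0(k)$ comes from Ramsey's theorem. These results concern realizations by rigidity, and they do not exclude fans of other kinds.

As in \cite{C,CS}, the starting point is a signed Morgan--Scott inequality on $2k+3$ vertices. On the moment curve it involves cross-ratios of four parameters, and the contradiction comes from using the same parameters in several subconfigurations. In arbitrary position a cross-ratio depends on the whole subconfiguration, so that comparison is not available. We replace it with a rank argument. When two blocks of consecutive vertices slide, the cross-ratios are ratios of entries of a matrix whose rank depends only on the sizes of the blocks. Hence some of them are close to $1$. In the bipartite case we only need blocks of at most four vertices, and this is why the constant $80$ does not depend on $k$.

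One of the inequalities we derive has the opposite direction to the one stated in \cite{C}. The proof of \cite[Theorem 1.14]{C} for $k\ge4$ relies on it; see Remark~\ref{rem:sign}. A different argument recovers most of that statement.

\begin{theorem}\label{thm:moment}
If $k\ge4$ and $n\ge 2k+5$, then bipartite hyperconnectivity with points ordered along the moment curve does not realize $\OvAss{k}{n}$ as a fan.
\end{theorem}

We do not decide the remaining case $k\ge4$, $n=2k+4$. The case $k=3$ of \cite[Theorem 1.14]{C} is not affected.

\subsection*{Structure of the paper}

Section~\ref{sec:multi} turns realizability into a condition on the signs of stresses. Section~\ref{sec:cross} contains the rank argument. Section~\ref{sec:bip} treats bipartite hyperconnectivity and proves Theorems~\ref{thm:bip} and~\ref{thm:moment}. Section~\ref{sec:abstract} proves Theorem~\ref{thm:abstract} and its corollary.

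\section{Multitriangulations}\label{sec:multi}

An edge is \emph{relevant} if it has at least $k$ vertices on each side. Only relevant edges occur in $(k+1)$-crossings. We use the notion of realization from \cite{C,CS}.

\begin{definition}
A real vector configuration $\VV$ indexed by $\bnn$ \emph{realizes $\OvAss{k}{n}$ as a fan} if every $k$-triangulation is a basis of $\VV$ and, modulo the span of the non-relevant edges, the cones spanned by the faces of $\OvAss{k}{n}$ form a complete simplicial fan with face complex $\OvAss{k}{n}$.

A \emph{stress} is a linear dependence $w\in\R^{\bnn}$ of $\VV$. It is a stress \emph{on} $V\subset[n]$ if it is supported in $\binom V2$.
\end{definition}

In this section $\VV$ is a realization. Apart from its rank, the only property of $\VV$ that we will use is the following.

\begin{lemma}\label{lem:mono}
For every nonzero stress $w$ there is a $(k+1)$-crossing on which $w$ is everywhere positive or everywhere negative.
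\end{lemma}

\begin{proof}
Otherwise, the relevant edges with $w>0$ and those with $w<0$ form two disjoint faces of $\OvAss{k}{n}$. Their cones are simplicial and meet only at the origin, so $w$ vanishes on all relevant edges. The non-relevant edges are contained in a basis, hence $w=0$.
\end{proof}

Consider now a set of $2k+3$ vertices,
\begin{equation}\label{eq:V}
V=\{i_1<\dots<i_{k+1}<c<j_1<\dots<j_{k+1}\}.
\end{equation}
We call $c$ its \emph{center}. Put $j_0=i_{k+2}=c$, and let $L_a=\{i_a,j_a\}$ and $U_a=\{i_{a+1},j_a\}$. The edges that are relevant in the polygon $V$ form the cycle
\[
U_0,\ L_1,\ U_1,\ L_2,\ \dots,\ L_{k+1},\ U_{k+1}.
\]
Deleting two of them leaves two paths, one of which may be a single vertex. Exactly one of the paths has an odd number of edges, and we call it the \emph{odd path}.

\begin{lemma}\label{lem:odd}
If a nonzero stress on $V$ vanishes on two edges of this cycle, then it has the same nonzero sign on the first, third, fifth, \dots, last edges of the odd path.
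\end{lemma}

\begin{proof}
The paths have $2\alpha+1$ and $2\beta$ edges, where $\alpha+\beta=k$. The crossing given by Lemma~\ref{lem:mono} is a matching of size $k+1$ in their union. It has at most $\beta$ edges in the even path, so it contains the perfect matching of the odd path.
\end{proof}

\section{Relative cross-ratios}\label{sec:cross}

\subsection{Definition and basic properties}

Let $(p_i)$ be vectors in $\R^d$, indexed by integers. Suppose they are in \emph{general position}, that is, any $d$ of them are independent. For a set $V$ of $d+2$ indices and distinct $i,j\in V$, let $\langle ij\rangle_V$ be the absolute value of the determinant of the vectors indexed by $V\setminus\{i,j\}$.

\begin{definition}[cf.\ {\cite[Section 5.1]{C}}]
The \emph{relative cross-ratio} of four elements of $V$ is
\[
(i,i';j,j')_V=\frac{\langle ij\rangle_V\,\langle i'j'\rangle_V}{\langle ij'\rangle_V\,\langle i'j\rangle_V}.
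\]
\end{definition}

Call the configuration \emph{cyclic} if all its $d\times d$ minors, with indices in increasing order, have the same nonzero sign. In this case, let $V=\{v_1<\dots<v_{d+2}\}$. Gale duality gives vectors $g_1,\dots,g_{d+2}\in\R^2$ with $\det(g_a,g_b)=\langle v_av_b\rangle_V$ for $a<b$, such that the linear dependences among $p_{v_1},\dots,p_{v_{d+2}}$ are
\begin{equation}\label{eq:gale}
\bigl((-1)^a\xi(g_a)\bigr)_{a=1,\dots,d+2},\qquad \xi\in(\R^2)^*.
\end{equation}
The $g_a$ are in cyclic order on the projective line. The relative cross-ratio of four increasing indices is therefore an ordinary cross-ratio
\[
\rho=(y_1,y_2;y_3,y_4)=\frac{(y_3-y_1)(y_4-y_2)}{(y_4-y_1)(y_3-y_2)}
\]
of four cyclically ordered points, and it is greater than $1$. We will use the identity
\begin{equation}\label{eq:gaps}
\frac{\rho}{\rho-1}=\Bigl(1+\frac{y_3-y_2}{y_2-y_1}\Bigr)\Bigl(1+\frac{y_3-y_2}{y_4-y_3}\Bigr).
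\end{equation}

\subsection{Sliding two blocks}

The next lemma is a variant of a criterion of Craven and Csordas \cite{CC} for matrices with positive entries, whose sharp form is due to Katkova and Vishnyakova \cite{KV}. We include a proof because we allow arbitrary signs.

\begin{lemma}\label{lem:five}
Let $N=(n_{ij})$ be a real square matrix with nonzero entries, such that $|n_{i-1,j-1}\,n_{ij}|\ge5\,|n_{i-1,j}\,n_{i,j-1}|$ for all $i,j$. Then $N$ is nonsingular.
\end{lemma}

\begin{proof}
The hypothesis is invariant under scaling rows and columns. So we may assume that $|n_{ii}|=1$ and $|n_{i-1,i}|=|n_{i,i-1}|$ for all $i$, and then $|n_{i-1,i}|\le5^{-1/2}$. For $l=j-i\ge2$, multiplying the hypotheses for the rows $i,\dots,j-1$ and the columns $j-1,j$ gives
\[
|n_{ij}|\le5^{-(l-1)}\,|n_{i,j-1}\,n_{j-1,j}|.
\]
By induction $|n_{ij}|\le5^{-l^2/2}$, and the same holds for $n_{ji}$. Since $2\sum_{l\ge1}5^{-l^2/2}<0.98$, the matrix is strictly diagonally dominant.
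\end{proof}

Let $\alpha,\beta\ge1$. Take three disjoint sets of indices $F$, $\{u_1,\dots,u_{S+\alpha}\}$ and $\{v_1,\dots,v_{T+\beta}\}$, with $|F|=d-\alpha-\beta$. For $\sigma\in[S]$ and $\tau\in[T]$ put
\[
V_{\sigma\tau}=F\cup\{u_\sigma,\dots,u_{\sigma+\alpha}\}\cup\{v_\tau,\dots,v_{\tau+\beta}\},
\qquad
\rho_{\sigma\tau}=(u_\sigma,u_{\sigma+\alpha};v_\tau,v_{\tau+\beta})_{V_{\sigma\tau}}.
\]

\begin{lemma}[Sliding]\label{lem:slide}
Suppose that the vectors are in general position and that $\rho_{\sigma\tau}\ge1$ for all $\sigma,\tau$. Let $R=\binom{\alpha+\beta}{\alpha}$ and let $g,h$ be positive integers. If $\mathcal S\subset[S]$ and $\mathcal T\subset[T]$ satisfy $|\mathcal S|\ge gR$ and $|\mathcal T|\ge hR$, then $\rho_{\sigma\tau}<5^{1/(gh)}$ for some $(\sigma,\tau)\in\mathcal S\times\mathcal T$.
\end{lemma}

\begin{proof}
For $0\le\sigma\le S$ and $0\le\tau\le T$, let $m_{\sigma\tau}\ne0$ be the determinant of the vectors indexed by
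\[
F,\quad u_{\sigma+1},\dots,u_{\sigma+\alpha},\quad v_{\tau+1},\dots,v_{\tau+\beta},
\]
in this order. Let $Q$ be the quotient of $\R^d$ by the vectors indexed by $F$, so that $\dim Q=\alpha+\beta$. The number $m_{\sigma\tau}$ is a fixed bilinear function of an element of $\bigwedge^\alpha Q$ depending only on $\sigma$ and an element of $\bigwedge^\beta Q$ depending only on $\tau$. Hence the matrix $(m_{\sigma\tau})$ has rank at most $R$. By definition,
\[
\rho_{\sigma\tau}=\left|\frac{m_{\sigma-1,\tau-1}\,m_{\sigma\tau}}{m_{\sigma-1,\tau}\,m_{\sigma,\tau-1}}\right|.
\]

Put $\sigma_0=\tau_0=0$. For $i\in[R]$, let $\sigma_i$ be the $(gi)$-th element of $\mathcal S$ and $\tau_i$ the $(hi)$-th element of $\mathcal T$. In the submatrix $n_{ij}=m_{\sigma_i\tau_j}$, of size $R+1$, the ratio in Lemma~\ref{lem:five} telescopes to the product of the $\rho_{\sigma\tau}$ with $\sigma_{i-1}<\sigma\le\sigma_i$ and $\tau_{j-1}<\tau\le\tau_j$. This product has $gh$ factors from $\mathcal S\times\mathcal T$, and its other factors are at least $1$. If the conclusion failed, the submatrix would be nonsingular, contradicting the bound on the rank.
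\end{proof}

In a cyclic configuration we apply the lemma as follows. Choose four positions $a<b<r<s$ in $[d+2]$ and an increasing list of $d+S+T$ indices. Cut the list into five consecutive pieces, of sizes
\[
a-1,\qquad S+b-a,\qquad r-b-1,\qquad T+s-r,\qquad d+2-s.
\]
The second piece gives the $u$'s, the fourth gives the $v$'s, and the other three form $F$. Thus $\alpha=b-a$ and $\beta=s-r$, and $\rho_{\sigma\tau}>1$ is the relative cross-ratio of the elements in positions $a,b,r,s$ of $V_{\sigma\tau}$. We call this \emph{sliding the positions $(a,b;r,s)$} in the list.

If $a=1$, then $\min V_{\sigma\tau}$ depends only on $\sigma$ and runs over the first $S$ elements of the list. If $s=d+2$, then $\max V_{\sigma\tau}$ depends only on $\tau$ and runs over the last $T$ elements. If $s<d+2$, then $\max V_{\sigma\tau}$ is always the last element.

\section{Bipartite hyperconnectivity}\label{sec:bip}

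\subsection{The positions must be cyclic}

Take \emph{left points} $p_1,\dots,p_{n-k-1}$ and \emph{right points} $q_{k+2},\dots,q_n$ in $\R^k$. We keep the labels of the polygon on both sides, so $q_j$ is the point called $p'_{n+1-j}$ in \cite{C}. The bipartite hyperconnectivity matrix has a row for each edge $\{i,j\}$ with $i<j$, $i\le n-k-1$ and $j\ge k+2$. This row has $q_j$ in the columns of the left vertex $i$ and $-p_i$ in those of the right vertex $j$. The $k(k+1)$ remaining edges are not relevant. They are omitted in \cite{C}, which amounts to treating them as coloops.

The stresses are thus the arrays $(w_{ij})$, indexed by a left vertex $i$ and a right vertex $j$, such that
\[
w_{ij}=0\ \text{ if } i\ge j,\qquad
\sum_j w_{ij}q_j=0\ \text{ for all } i,\qquad
\sum_i w_{ij}p_i=0\ \text{ for all } j.
\]
Throughout Section~\ref{sec:bip} we assume that $n\ge2k+3$ and that this matrix realizes $\OvAss{k}{n}$ as a fan.

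\begin{proposition}\label{prop:cyclic}
Both $(p_i)$ and $(q_j)$ are cyclic.
\end{proposition}

\begin{proof}
Let $I$ be a set of $k+1$ left vertices and $J$ a set of $k+1$ right vertices, with $\max I<\min J$. If $\lambda,\mu\in\R^{k+1}$ are nonzero dependences among the corresponding points, then $\lambda\otimes\mu$ is a nonzero stress. The only $(k+1)$-crossing on $I\cup J$ joins the $a$-th element of $I$ to the $a$-th element of $J$, for each $a$. By Lemma~\ref{lem:mono}, all the products $\lambda_a\mu_a$ have the same nonzero sign.

Every $I$ can be paired with $J=[n-k,n]$, and every $J$ with $I=[k+1]$. Hence all nonzero dependences among $k+1$ points of either side have full support, and they share a sign vector $\varepsilon$ up to a global sign. In particular, both sides are in general position.

Consider $k+2$ left points. Let $\lambda^{(a)}$ be the dependence that omits the $a$-th one and has signs $\varepsilon$ on the others. The space of dependences has dimension two, so $\lambda^{(a)}_b=c_a\det(h_a,h_b)$ for some $h_1,\dots,h_{k+2}\in\R^2$ and nonzero scalars $c_a$. For $a<b$ we have $\sign\lambda^{(a)}_b=\varepsilon_{b-1}$ and $\sign\lambda^{(b)}_a=\varepsilon_a$. Therefore
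\[
\sign(c_ac_b)=-\varepsilon_a\varepsilon_{b-1}.
\]
The case $b=a+1$ shows that the $c_a$ alternate in sign. The case $b=a+2$ then shows that $\varepsilon$ alternates.

By Cramer's rule, the minors within any $k+1$ points of one side have the same sign. Any two $k$-subsets are connected by exchanges of one element, so all minors of that side have the same sign.
\end{proof}

\subsection{Inequalities on $2k+3$ vertices}

Let $V$ be as in \eqref{eq:V}, and put $I=\{i_1,\dots,i_{k+1}\}$ and $J=\{j_1,\dots,j_{k+1}\}$. Apply \eqref{eq:gale} to the left points indexed by $I\cup\{c\}$. After a change of coordinates of determinant $1$, the Gale vector of $c$ is $(0,1)$ and that of $i_a$ is a positive multiple of $(1,x_a)$, where
\[
x_1<\dots<x_{k+1}.
\]
Likewise, for the right points indexed by $\{c\}\cup J$, we may take the Gale vector of $c$ to be $(0,-1)$ and that of $j_a$ to be a positive multiple of $(1,z_a)$, where
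\[
z_1<\dots<z_{k+1}.
\]
Relative cross-ratios are cross-ratios of these numbers, with $c$ placed at $\infty$. It is important below that $x$ depends only on $(I,c)$, and $z$ only on $(c,J)$.

\begin{proposition}\label{prop:ineq}
For every such $V$,
\begin{align}
\frac{z_r-z_b}{z_b-z_a}&>\frac{x_r-x_{b+1}}{x_{b+1}-x_a}
&&\text{if } 1\le a<b<r\le k+1,\label{eq:LUL}\\
\frac{z_r-z_b}{z_s-z_r}&>\frac{x_r-x_{b+1}}{x_{s+1}-x_r}
&&\text{if } 1\le b<r<s\le k.\label{eq:ULU}
\end{align}
\end{proposition}

\begin{proof}
Let $f(x,z)=f_0+f_1x+f_2z$ be an affine function. Evaluate the bilinear form $f_0\xi_0\eta_0+f_1\xi_1\eta_0+f_2\xi_0\eta_1$ on the left and right Gale vectors $(\xi_0,\xi_1)$ and $(\eta_0,\eta_1)$, and insert the alternating signs of \eqref{eq:gale}. The rows and columns of the resulting array are dependences, and its $(c,c)$ entry is zero. So it is a stress on $V$. Up to a global sign, its value on $\{i_a,j_b\}$ is a positive multiple of $(-1)^{a+b}f(x_a,z_b)$.

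For \eqref{eq:LUL}, take
\[
f=(x_{b+1}-x_a)(z-z_b)-(z_b-z_a)(x-x_{b+1}).
\]
The stress vanishes on $L_a$ and $U_b$. The path $U_a,\dots,L_b$ has an even number of edges, so the odd path begins $L_{b+1},U_{b+1},L_{b+2},\dots$. Since $f(x_{b+1},z_{b+1})>0$, Lemma~\ref{lem:odd} gives $f(x_r,z_r)>0$, which is \eqref{eq:LUL}.

For \eqref{eq:ULU}, take
\[
f=(z_r-z_b)(x-x_r)-(x_r-x_{b+1})(z-z_r).
\]
The stress vanishes on $U_b$ and $L_r$, and the odd path begins $U_r,L_{r+1},U_{r+1},\dots$. Since $f(x_{r+1},z_r)>0$, we get $f(x_{s+1},z_s)>0$, which is \eqref{eq:ULU}.
\end{proof}

\begin{corollary}\label{cor:four}
If $1\le a<b$ and $b+2\le r<s\le k$, then
\[
(z_a,z_b;z_r,z_s)<(x_a,x_{b+1};x_r,x_{s+1}).
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:ineq}, both factors in \eqref{eq:gaps} are larger for the $z$'s than for the $x$'s. The function $\rho/(\rho-1)$ is decreasing for $\rho>1$.
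\end{proof}

\begin{remark}\label{rem:sign}
In \cite[Section 5.1]{C}, three disjoint edges missing from a $k$-triangulation of $V$ are required to be ``correctly located''. For the edges $L_a,U_b,L_r$, that condition is \eqref{eq:LUL} for points on the moment curve. For the edges $U_b,L_r,U_s$, it is the reverse of \eqref{eq:ULU}. Disjoint triples of this second kind exist only when $k\ge4$. The proof of \cite[Theorem 1.14]{C} for $k\ge4$ applies the condition to $\{2,k+3\}$, $\{3,k+5\}$ and $\{k+1,2k+2\}$, which are $U_1$, $L_3$ and $U_k$. For this reason we do not rely on that part of the theorem.
\end{remark}

\subsection{Arbitrary positions}

We will find a single sequence $z$ whose gaps shrink at the beginning and grow at the end. We then vary $I$ to show that once the gaps shrink they must keep shrinking. Note that
\[
5^{1/3}<2\qquad\text{and}\qquad 5^{4/25}<4/3.
\]

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
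Suppose first that $k=3$ and $n\ge29$. Slide the positions $(1,3;4,5)$ in the left vertices $[1,17]$, with $S=9$ and $T=5$. Here $R=3$. By Lemma~\ref{lem:slide} with $(g,h)=(3,1)$, all but at most two centers $c\in[13,17]$ admit a set $I$ with $(x_1,x_3;x_4,\infty)<2$. This inequality says that $x_4-x_3>x_3-x_1$.

Now slide $(1,2;3,5)$ in the right vertices $[13,29]$, with $S=5$, $T=9$ and $(g,h)=(1,3)$. All but at most two of the same five centers admit a set $J$ with $(\infty,z_1;z_2,z_4)<2$, that is, with $z_4-z_2<z_2-z_1$. Some center admits both. This contradicts \eqref{eq:LUL} for $(a,b,r)=(1,2,4)$.

\smallskip
Suppose now that $k\ge4$ and $n\ge2k+80$. Let
\[
1=\ell_0<\ell_1<\dots<\ell_m=k
\]
be the sequence with $\ell_1\in\{2,3\}$ and $\ell_{i+1}=\ell_i+2$ for $i\ge1$. Then $m\ge2$. For a sequence $z$, write $d_i=z_{\ell_i}-z_{\ell_{i-1}}$. We consider the twelve centers $c\in[k+60,k+71]$.

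\smallskip
\emph{Step 1: the first two gaps.}
Slide $(1,2;\ell_1+1,\ell_2+1)$ in the right vertices $[k+60,2k+80]$, with $S=12$ and $T=9$. Here $R=3$. By Lemma~\ref{lem:slide} with $(g,h)=(1,3)$, all but at most two centers admit a set $J$ with $(\infty,z_1;z_{\ell_1},z_{\ell_2})<2$. Equivalently,
\begin{equation}\label{eq:first}
d_2<d_1.
\end{equation}

\emph{Step 2: the last two gaps.}
Slide $(\ell_{m-2},k-1;k,k+2)$ in the left vertices $[30,k+71]$, with $S=30$ and $T=12$. Here $\alpha\le3$ and $\beta=2$, so $R\le10$. By Lemma~\ref{lem:slide} with $(g,h)=(3,1)$, all but at most nine centers admit a set $I$ with $(x_{\ell_{m-2}},x_{k-1};x_k,\infty)<2$. This says that $x_k-x_{k-1}>x_{k-1}-x_{\ell_{m-2}}$. For such a center and every $J$, inequality \eqref{eq:LUL} with $(a,b,r)=(\ell_{m-2},k-2,k)$ gives
\begin{equation}\label{eq:last}
d_m>d_{m-1}.
\end{equation}
Since $2+9<12$, we can fix $c$ and $J$ satisfying both \eqref{eq:first} and \eqref{eq:last}. This fixes $z$.

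\smallskip
\emph{Step 3: the gaps in between.}
Let $a\ge1$ and $a+3\le r\le k-1$. Slide $(a,a+2;r,r+2)$ in the left vertices $[1,k+59]\cup\{c\}$, with $S=T=30$. Here $R=6$. Since $r+2<k+2$, every $V_{\sigma\tau}$ has maximum $c$. Lemma~\ref{lem:slide} with $g=h=5$ gives a set $I$ with $(x_a,x_{a+2};x_r,x_{r+2})<5^{1/25}$. By Corollary~\ref{cor:four},
\begin{equation}\label{eq:cell}
(z_a,z_{a+1};z_r,z_{r+1})<5^{1/25}.
\end{equation}
The set $I$ depends on $a$ and $r$, but $z$ does not.

For $1\le i\le m-2$, the cross-ratio $(z_{\ell_{i-1}},z_{\ell_i};z_{\ell_{i+1}},z_{\ell_{i+2}})$ is the product of the cross-ratios \eqref{eq:cell} with $\ell_{i-1}\le a<\ell_i$ and $\ell_{i+1}\le r<\ell_{i+2}$. There are at most four factors, so the product is less than $4/3$. By \eqref{eq:gaps},
\[
\Bigl(1+\frac{d_{i+1}}{d_i}\Bigr)\Bigl(1+\frac{d_{i+1}}{d_{i+2}}\Bigr)>4.
\]
Thus $d_{i+1}<d_i$ implies $d_{i+2}<d_{i+1}$. Starting from \eqref{eq:first} we reach $d_m<d_{m-1}$, which contradicts \eqref{eq:last}.
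\end{proof}

\subsection{Positions on the moment curve}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
We only use \eqref{eq:LUL} for subsets of the first $2k+5$ vertices, so we may take $n=2k+5$. In this proof we number the right vertices as in \cite{C}, by $j'=n+1-j$. The points are $(1,t,\dots,t^{k-1})$, with parameters $t_1<\dots<t_{k+4}$ on the left and $t'_1<\dots<t'_{k+4}$ on the right. By Vandermonde's formula, relative cross-ratios are cross-ratios of parameters. Put
\[
X(a,b,r,s)=(t_a,t_b;t_r,t_s)-1=\frac{(t_b-t_a)(t_s-t_r)}{(t_r-t_b)(t_s-t_a)},
\]
and define $X'$ in the same way from $t'$.

Let $c+c'=2k+6$. Take $I=\{i_1<\dots<i_{k+1}\}\subset[c-1]$ and $J'=\{j'_1<\dots<j'_{k+1}\}\subset[c'-1]$. For $2\le b\le k-1$, inequality \eqref{eq:LUL} with $a=1$ and $r=b+2$ reads
\begin{equation}\label{eq:product}
X(i_1,i_{b+1},i_{b+2},c)\;X'(j'_{k-b},j'_{k+2-b},j'_{k+1},c')>1.
\end{equation}
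Fix $h,h'\in[4,k]$ with $h+h'=k+4$. We make three choices:
\[
\begin{array}{c|c|c|c}
b&c&I&J'\\ \hline
h-2&k+2&[k+1]&[k+3]\setminus\{1,k+2\}\\
h-1&k+2&[k+1]&[k+3]\setminus\{1,2\}\\
h-2&k+3&[k+2]\setminus\{h\}&[k+2]\setminus\{1\}
\end{array}
\]
For these, \eqref{eq:product} becomes
\begin{align*}
X(1,h-1,h,k+2)\;X'(h'-1,h'+1,k+3,k+4)&>1,\\
X(1,h,h+1,k+2)\;X'(h'-1,h'+1,k+3,k+4)&>1,\\
X(1,h-1,h+1,k+3)\;X'(h'-1,h'+1,k+2,k+3)&>1.
\end{align*}
Apply a projective transformation on each side so that
\[
t_{h-1}=t'_{h'-1}=0,\qquad t_{h+1}=t'_{h'+1}=1,\qquad t_{k+4}=t'_{k+4}=\infty.
\]
The parameters remain increasing. Write $y=t_h$, $u=t_{k+2}$, $v=t_{k+3}$, $u'=t'_{k+2}$ and $v'=t'_{k+3}$. Since $X(1,b,r,s)<(t_s-t_r)/(t_r-t_b)$, the three inequalities imply
\[
\frac{u-y}{y}>v'-1,\qquad
\frac{u-1}{1-y}>v'-1,\qquad
\frac{v'-u'}{(u'-1)v'}>\frac1{v-1}.
\]

Let $\varphi(t)=1-1/t$. The first two say that $(u-y)/u$ and $(u-1)/(u-y)$ both exceed $\varphi(v')$. The third says that $\varphi(v')/\varphi(u')>1/\varphi(v)$. Hence
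\[
\varphi(u)>\varphi(v')^2,\qquad \varphi(u')<\varphi(v)\varphi(v').
\]
Inequality \eqref{eq:LUL} is symmetric under exchanging the two sides, which amounts to reflecting the polygon. So we also have
\[
\varphi(u')>\varphi(v)^2,\qquad \varphi(u)<\varphi(v)\varphi(v').
\]
All these values of $\varphi$ are positive. We get both $\varphi(v')<\varphi(v)$ and $\varphi(v)<\varphi(v')$, a contradiction.
\end{proof}

\section{Abstract rigidity}\label{sec:abstract}

In this section $k\ge3$, and $\VV$ is a configuration of rank $k(2n-2k-1)$ that satisfies the conclusion of Lemma~\ref{lem:mono} and in which every copy of $K_{2k+2}$ is a circuit. We show that $n$ is bounded in terms of $k$.

A set of $2k+2$ vertices carries a unique stress up to scaling, and this stress is nonzero on all its edges. The only $(k+1)$-crossing on such a set consists of its \emph{diameters}, and we scale the stress to be positive on them. Call a set $H\subset[n]$ \emph{uniform} if the stresses of all its $(2k+2)$-subsets have the same sign vector, when each subset is identified with $[2k+2]$ in increasing order.

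\subsection{Stresses on $2k+3$ vertices}

Let $V$ be a uniform set of size $2k+3$, identified with $[2k+3]$. Let $W$ be the space of stresses on $V$, and let $\omega_i\in W$ be the stress on $V\setminus\{i\}$.

\begin{lemma}\label{lem:convex}
The space $W$ has dimension three. It has a determinant form $[\,\cdot\,\cdot\,\cdot\,]$ such that $[\omega_i\omega_j\omega_l]>0$ whenever $i<j<l$. For $i\ne j$, the functionals $w\mapsto w(ij)$ and $w\mapsto[\omega_i\omega_jw]$ are nonzero multiples of each other.
\end{lemma}

\begin{proof}
A $k$-triangulation of $V$ misses three edges and supports no nonzero stress, so $\dim W\le3$. Any three stresses $\omega_i,\omega_j,\omega_l$ are independent, since their values on the edges $jl,il,ij$ form a nonsingular diagonal matrix. Hence $\dim W=3$, and the two functionals have the same kernel, spanned by $\omega_i$ and $\omega_j$.

If $l,l+1\notin\{i,j\}$, then $i$ and $j$ occupy the same positions in $V\setminus\{l\}$ and in $V\setminus\{l+1\}$. By uniformity, $\omega_l(ij)$ and $\omega_{l+1}(ij)$ have the same sign. Hence so do $[\omega_i\omega_j\omega_l]$ and $[\omega_i\omega_j\omega_{l+1}]$. Such moves connect all increasing triples.
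\end{proof}

Consider the three disjoint blocks $[1,3]$, $[k+1,k+3]$ and $[k+4,2k+3]$ of $V$. Name the stresses at their ends
\[
A_0=\omega_1,\quad A_1=\omega_3,\quad B_0=\omega_{k+1},\quad B_1=\omega_{k+3},\quad C_0=\omega_{k+4},\quad C_1=\omega_{2k+3},
\]
and put $T_{abc}=[A_aB_bC_c]>0$ for $a,b,c\in\{0,1\}$.

\begin{proposition}\label{prop:faces}
At least one of the ratios
\begin{equation}\label{eq:faces}
\frac{T_{000}T_{110}}{T_{010}T_{100}},\qquad
\frac{T_{010}T_{111}}{T_{011}T_{110}},\qquad
\frac{T_{100}T_{111}}{T_{101}T_{110}}
\end{equation}
is greater than $\sqrt2$.
\end{proposition}

\begin{proof}
The stress $w=T_{110}A_0+[A_0A_1C_0]B_1$ vanishes on $L_1=\{1,k+3\}$. It also vanishes on $U_2=\{3,k+4\}$, because $[A_1C_0w]=0$. The odd path is $L_3,U_3,\dots,L_{k+1},U_{k+1},U_0$. By Lemma~\ref{lem:odd}, $w$ has the same sign on $L_{k+1}=\{k+1,2k+3\}$ and on $U_0=\{1,k+2\}$.

These two edges are diameters of $V\setminus\{k+3\}$, so $B_1$ is positive on both. As $A_0(U_0)=0$, we have $w(U_0)>0$, and hence $w(L_{k+1})>0$. By Lemma~\ref{lem:convex}, evaluation on $L_{k+1}$ is a multiple of $[B_0\,\cdot\,C_1]$. The factor is positive, as one sees at $B_1$. So $[B_0wC_1]>0$, that is,
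\begin{equation}\label{eq:MS}
[A_0A_1C_0]\,[B_0B_1C_1]>T_{001}T_{110}.
\end{equation}
This is an abstract form of the signed Morgan--Scott condition of \cite[Section 3.2]{CS}.

For every $C\in W$ we have the Pl\"ucker relation
\[
[A_0A_1C][B_0B_1C]=[A_0B_0C][A_1B_1C]-[A_0B_1C][A_1B_0C].
\]
Polarizing it in $C$ gives
\begin{multline*}
[A_0A_1C_0][B_0B_1C_1]+[A_0A_1C_1][B_0B_1C_0]\\
=T_{000}T_{111}+T_{001}T_{110}-T_{010}T_{101}-T_{011}T_{100}.
\end{multline*}
The second summand on the left is positive, so \eqref{eq:MS} implies
\[
T_{000}T_{111}>T_{011}T_{100}+T_{010}T_{101}.
\]
Hence $T_{000}T_{111}/(T_{011}T_{100})$ or $T_{000}T_{111}/(T_{010}T_{101})$ is greater than $2$. These two numbers are the products of the first ratio in \eqref{eq:faces} with the second and with the third, respectively.
\end{proof}

\subsection{The configuration at a vertex}

To apply Lemma~\ref{lem:slide} we need points. For $v\in[n]$, let $p^v_j$ be the vector of the edge $\{v,j\}$ modulo the span of all the edges not containing $v$.

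\begin{lemma}\label{lem:vertex}
The vectors $p^v_j$, $j\ne v$, are in general position in a space of dimension $2k$. If $V$ is as above and $v,i,i',j,j'\in V$ are distinct, then their relative cross-ratios satisfy
\[
(i,i';j,j')_{V\setminus\{v\}}=
\left|\frac{[\omega_v\omega_i\omega_j]\,[\omega_v\omega_{i'}\omega_{j'}]}{[\omega_v\omega_i\omega_{j'}]\,[\omega_v\omega_{i'}\omega_j]}\right|.
\]
\end{lemma}

\begin{proof}
Since each $K_{2k+2}$ is a circuit, any $2k$ of the $p^v_j$ span all the others. For the same reason, adding a vertex to a complete graph raises its rank by at most $2k$. Starting from $K_{2k+1}$, we see that the complete graph on $[n]\setminus\{v\}$ has rank at most $k(2n-2k-3)$. So the $p^v_j$ span a space of dimension at least $2k$, and any $2k$ of them are a basis.

The numbers $\omega_j(vi)$, for $i\in V\setminus\{v,j\}$, form a dependence among $2k+1$ of these vectors. By Cramer's rule, $|\omega_j(vi)|$ equals $\langle ij\rangle_{V\setminus\{v\}}$ times a factor depending only on $j$. By Lemma~\ref{lem:convex}, it also equals $|[\omega_v\omega_i\omega_j]|$ times a factor depending only on $i$. Both kinds of factors cancel in the cross-ratio.
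\end{proof}

Each ratio in \eqref{eq:faces} is therefore the relative cross-ratio of the ends of two blocks, in the configuration at a vertex $v$ of the third block. The vertex $v$ is in position $k+4$, $k+3$ and $3$ of $V$, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Let $\VV$ be as in this section, with $n$ large in terms of $k$. By Ramsey's theorem there is a large uniform set. Color each of its $(2k+3)$-subsets by one of the ratios \eqref{eq:faces} that exceeds $\sqrt2$. A second application of Ramsey's theorem gives a large uniform set $H$ all of whose $(2k+3)$-subsets have the same color.

This color specifies two blocks of positions, of sizes $\alpha+1$ and $\beta+1$, and a position for $v$ outside both. Let $R=\binom{\alpha+\beta}{\alpha}$, $S=R$ and $T=5R$. Choose in $H$, in the order prescribed by the positions:
\begin{itemize}
\item $S+\alpha$ vertices $u_1<u_2<\cdots$ for the first block;
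\item $T+\beta$ vertices $v_1<v_2<\cdots$ for the second block;
\item one vertex for each remaining position.
\end{itemize}
One of the vertices of the last kind is $v$. The other $2k-\alpha-\beta$ form a set $F$.

Apply Lemma~\ref{lem:slide} to the configuration $(p^v_j)$, with $d=2k$ and $(g,h)=(1,5)$. Each $V_{\sigma\tau}\cup\{v\}$ is a $(2k+3)$-subset of $H$, and by Lemma~\ref{lem:vertex} its distinguished ratio is $\rho_{\sigma\tau}$. So $\rho_{\sigma\tau}>\sqrt2>5^{1/5}$ for all $\sigma$ and $\tau$, which contradicts Lemma~\ref{lem:slide}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
For generic points, each of the three matrices represents an abstract rigidity matroid of dimension $2k$; see \cite[Section 2.3]{CS}. Suppose that some points, generic or not, realize the fan. The matrix then has its maximum possible rank $k(2n-2k-1)$, so its space of stresses varies continuously near these points. The conclusion of Lemma~\ref{lem:mono} is an open condition on that space, by compactness of its unit sphere. Nearby generic points thus give a configuration with the three properties assumed in this section. We have just shown that no such configuration exists for $n\ge n_0(k)$.
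\end{proof}

\end{document}
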